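\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\La}{L^2_\alpha}
\newcommand{\Ll}{L^2_{\rm loc}}
\newcommand{\cau}{{\rm cau}}
\newcommand{\con}{{\rm con}}
\newcommand{\sm}{{\rm sm}}

\begin{document}
\title[Validity of the stable manifold method]{The range of validity of the stable manifold method in nonlinear $H_\infty$ control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The stable manifold method reads the value of an $H_\infty$ game off the characteristics of the Hamilton-Jacobi-Isaacs equation, and approximates the resulting feedback by a neural network. We determine when these two steps are globally valid for plants $\dot x=f(x)+Bu+Dd$ on $\R^n$, with constant $B,D$, that some linear feedback makes contracting. The answer is governed by the interval $\Gamma$ of levels $\gamma$ at which $BB^T-\gamma^{-2}DD^T$ is indefinite. Firstly, at every level above the optimal gain and outside $[\inf\Gamma,\sup\Gamma]$ (a single point when $\Gamma$ is empty), the value is the action of a characteristic with finite discounted energy, and a smooth feedback achieves the level. Secondly, both steps fail at every level in $\Gamma$. For $n\ge2$, a $C^1$-small perturbation of a linear plant can separate the value from the stable manifold on an open set. For $n\ge3$ and any $\gamma_1<\gamma_2$ in $\Gamma$, there is an open set of plants on which a switching feedback has gain at most $\gamma_1$, while every continuous controller, with any memory or preview, has gain at least $\gamma_2$. Thirdly, we identify a game that the characteristics do solve. For a positive discount and an asymptotically homogeneous drift, the optimal cost over continuous, possibly noncausal and implicit, controllers is the action of a characteristic, for each initial state and almost every level at which that cost is finite.
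\end{abstract}
\maketitle

\section{Introduction}

\subsection{Background}
Nonlinear $H_\infty$ control is a zero-sum game between a controller and a disturbance \cite{BB}. Near an equilibrium, its Hamilton-Jacobi-Isaacs (HJI) equation is solved by the stable manifold of the characteristic system \cite{vdS}, and this observation has become a numerical method \cite{SvdS}. Chen, Wang and Zhou \cite{CWZ} extend the method to discounted costs, where the characteristic system is of contact type. They sample the stable manifold, fit a neural network to the samples, and show that an accurate fit nearly preserves the $L_2$-gain. Beyond a neighborhood of the equilibrium they assume that the solution is differentiable \cite[Remark 4.2]{CWZ}. Local regularity for HJI equations is also the subject of \cite{KS}.

A stable manifold can fold, however, and the gain in \cite{CWZ} is tested against disturbances of every size. Two questions therefore decide the scope of the method. Does the value of the game still lie on the stable manifold? Can a continuous controller, such as a neural network, still approach the optimal gain?

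For one player much is known. The relation between Lagrangian manifolds and viscosity solutions is studied in \cite{Day}, and smooth nearly optimal feedbacks for nonsmooth value functions in \cite{KV}. For Tonelli Hamiltonians on closed manifolds, Arnaud, Humili\`ere and Viterbo \cite{AHV} place the differential of the discounted solution in an invariant set of the characteristic flow. Zavidovique's appendix to that paper gives a non-Tonelli counterexample. For nonconvex evolution equations, the variational solution \cite{Cha} can differ from the viscosity solution (see \cite{Wei}). Roos \cite{Roos} shows that for every Hamiltonian $H(p)$ that is neither convex nor concave, some smooth initial datum has a viscosity solution that leaves the wavefront. In the other direction, McCaffrey \cite{Mc1,Mc2} proposes a graph selector of the stable manifold as the value of the $H_\infty$ game, and gives conditions under which such selectors are viscosity solutions.

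As to the second question, Barabanova and Subbotin \cite{BS} showed that continuous strategies can be inferior in evasion games. Rosier and Sontag \cite{RS} exhibit gaps between continuous, Lipschitz and differentiable storage functions. We know of no earlier criterion for either question in the $H_\infty$ setting.

\subsection{Main contributions}
We consider plants $\dot x=f(x)+Bu+Dd$ that some linear feedback makes contracting (Condition $(\mathbf C_1)$ below), with discount rate $\alpha\ge0$. This class contains all stabilizable linear plants and the Allen-Cahn model of \cite{CWZ}. The levels $\gamma$ at which $BB^T-\gamma^{-2}DD^T$ is indefinite form an interval $\Gamma=(\gamma_-,\gamma_+)$, which we call the \emph{window}. The \emph{stable set} $\mathcal M_\gamma$ consists of the characteristics with finite discounted energy. It contains the stable manifold and may be larger.

\begin{enumerate}
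\item[(1)] \emph{Outside the window the method is globally valid.} If $\gamma\notin[\gamma_-,\gamma_+]$ exceeds the optimal gain, then the value lies on $\mathcal M_\gamma$ over every state. Moreover a smooth feedback, and every sufficiently accurate approximation of it, has gain at most $\gamma$. The value is not assumed differentiable. See Theorem \ref{t:out}.

\item[(2)] \emph{Inside the window both steps fail, for every pair $(B,D)$.} For $n\ge2$, the stable manifold can have a single smooth sheet over an open set of states and still predict a cost that no causal controller can guarantee (Theorem \ref{t:off}). This is a stationary counterpart of \cite{Roos}. Here there is no initial datum to choose, the cost is a fixed quadratic form, and the plant is $C^1$-close to a linear one. For $n\ge3$, the gap between the optimal gain and the best gain of continuous controllers can cover any compact part of $\Gamma$, on an open set of plants (Theorem \ref{t:gap}). Neither the size of a network nor memory nor preview closes this gap.

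\item[(3)] \emph{The stable set solves a different game.} Let $\alpha>0$ and let $f'(x)x-f(x)$ be bounded. For each state and almost every $\gamma$, the optimal cost over continuous controllers, if finite, lies on $\mathcal M_\gamma$ (Theorem \ref{t:sel}). These controllers may be noncausal and may contain an algebraic loop. This is an analogue of the variational solution, defined in control terms, and it bounds from below the guaranteed cost of every neural network feedback.
\end{enumerate}

In particular, for $n\ge3$ the method is valid for all plants in the class, at all levels above the optimal gain other than $\gamma_+$, exactly when $DD^T$ is a multiple of $BB^T$ (Corollary \ref{c:main}). The example computed in \cite{CWZ} is of this special type.

\subsection{Outline}
Section \ref{s:set} defines the game and the controllers, and Section \ref{s:stable} the stable set. Section \ref{s:out} treats levels outside the window. Section \ref{s:sel} proves (3), and Section \ref{s:in} proves (2). Section \ref{s:ac} returns to the Allen-Cahn equation.

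\section{The HJI equation and two classes of controllers}\label{s:set}

Consider
\begin{equation}\label{e:sys}
\dot x=f(x)+Bu+Dd,\qquad x(0)=\xi\in\R^n,
\end{equation}
where $f$ is smooth, $f(0)=0$, and $B,D$ are nonzero constant matrices. Fix $\alpha\ge0$ and a positive definite matrix $Q$, and put $q(x)=x^TQx$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\La=L^2([0,\infty),e^{-\alpha t}dt)$. For $u\in\Ll$ and $d\in\La$, let
$$
\|z\|^2=\|Q^{1/2}x\|^2+\|u\|^2,\qquad J_\gamma(\xi;u,d)=\|z\|^2-\gamma^2\|d\|^2\in(-\infty,\infty].
$$
Constant weights on $u$ and $d$ can be absorbed in $B$ and $D$. The HJI equation is $H_\gamma(x,\nabla V)=\alpha V$, where
$$
H_\gamma(x,p)=p\cdot f(x)-\tfrac14p^TR_\gamma p+q(x),\qquad R_\gamma=BB^T-\gamma^{-2}DD^T .
$$
We drop the subscript $\gamma$ when it is fixed. Set
$$
\gamma_-=\inf_{B^Tp\ne0}\frac{|D^Tp|}{|B^Tp|},\qquad \gamma_+=\sup_{D^Tp\ne0}\frac{|D^Tp|}{|B^Tp|}\in(0,\infty].
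$$
Then $R_\gamma$ is indefinite exactly for $\gamma\in\Gamma=(\gamma_-,\gamma_+)$. The window is empty exactly when $DD^T$ is a multiple of $BB^T$. It contains all large $\gamma$ when the disturbance is unmatched, that is, when $\operatorname{Im}D\not\subset\operatorname{Im}B$.

We use the following conditions.
\begin{enumerate}
\item[$(\mathbf C_1)$] There are matrices $L$ and $\Pi>0$ and a number $\kappa>0$ such that $F(x)=f(x)+BLx$ satisfies $\Pi F'(x)+F'(x)^T\Pi\le-2\kappa\Pi$ on $\R^n$.
\item[$(\mathbf C_2)$] The function $f'(x)x-f(x)$ is bounded on $\R^n$.
\end{enumerate}
A plant satisfying $(\mathbf C_1)$ is called \emph{admissible}. All plants below are admissible, and $(\mathbf C_2)$ is assumed only in Section \ref{s:sel}.

Solutions of \eqref{e:sys} are global. Put $v=u-Lx$ and $w=(v,d)$. For fixed $\xi$, the map $(u,d)\mapsto w$ is a causal homeomorphism of $\Ll$. Two solutions satisfy
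\begin{equation}\label{e:contr}
|x(t)-\hat x(t)|\le Ce^{-\kappa t}|\xi-\hat\xi|+C\int_0^te^{-\kappa(t-s)}|w(s)-\hat w(s)|\,ds .
\end{equation}
Hence $x\in\La$ if $w\in\La$. By the Arzel\`a-Ascoli theorem, weak convergence in $\La$ of $w$, or of $(u,d)$, implies locally uniform convergence of $x$.

\begin{definition}
A \emph{causal controller} is a map $K:\La\to\Ll$ such that $K(d)$ on $[0,t]$ depends only on $d$ on $[0,t]$, for every $t$. Its behavior is $Z=\{(K(d),d)\}$.

A \emph{continuous controller} consists of a compact box $\mathcal C\subset\R^N$, $N\ge0$, and continuous maps $K:\mathcal C\times\La\to\Ll$ and $\Phi:\mathcal C\times\La\to\mathcal C$. Its behavior is
$$Z=\{(K(\eta,d),d):\ \eta=\Phi(\eta,d)\}.$$

A controller has \emph{gain at most $\gamma$} if $J_\gamma(0;\cdot)\le0$ on $Z$.
\end{definition}

Causal controllers need not be continuous, and continuous controllers need not be causal. For $N=0$, a continuous controller is any continuous map $d\mapsto u$. For $N>0$ it contains an algebraic loop, as an implicit network does (see \cite{CE}), and it is judged by its worst equilibrium. A locally Lipschitz feedback $u=b(t,x,\zeta)$, $\dot\zeta=a(t,x,\zeta)$ with global closed-loop solutions belongs to both classes. This covers the usual feedforward and continuous-time recurrent networks.

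Define
$$
V^\cau_\gamma(\xi)=\inf_{\text{causal}}\ \sup_ZJ_\gamma(\xi;\cdot),\qquad V^\con_\gamma(\xi)=\inf_{\text{continuous}}\ \sup_ZJ_\gamma(\xi;\cdot).
$$
The first is the usual Elliott-Kalton value of the game. Let $\gamma^\cau$, $\gamma^\con$ and $\gamma^\sm$ be the infimal gains of causal controllers, of continuous controllers, and of smooth static state feedbacks. Then $\gamma^\cau,\gamma^\con\le\gamma^\sm$, and the feedback $u=Lx$ shows that $\gamma^\sm<\infty$.

\begin{lemma}\label{l:bound}
If $\gamma>\gamma^\cau$, then $0\le V^\cau_\gamma(\xi)\le C|\xi|^2$. The same holds with $\con$ in place of $\cau$.
\end{lemma}
\begin{proof}
The lower bound follows by taking $d=0$; an equilibrium $\eta$ exists by Brouwer's theorem. For the upper bound, take a controller with gain at most $\gamma_0<\gamma$, and use its signal $v$ from the initial state $\xi$. By \eqref{e:contr}, $\|z\|\le\gamma_0\|d\|+C|\xi|$.
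\end{proof}

\begin{lemma}\label{l:fix}
Let $Z$ be the behavior of a continuous controller and $X$ a Euclidean space. Let $\theta\mapsto d_\theta$, from $X$ to $\La$, and $g:\Ll\times X\to X$ be continuous. Suppose that $|g(u,\theta)|\le\rho$ whenever $|\theta|\le\rho$ and $(u,d_\theta)\in Z$. Then some $(u,d_\theta)\in Z$ satisfies $\theta=g(u,\theta)$ and $|\theta|\le\rho$.
\end{lemma}
\begin{proof}
Let $r_\rho$ be the radial retraction onto the ball of radius $\rho$. The map
$$(\eta,\theta)\mapsto\big(\Phi(\eta,d_\theta),\ r_\rho g(K(\eta,d_\theta),\theta)\big)$$
has a fixed point by Brouwer's theorem. There $\eta$ is an equilibrium, so the retraction is inactive.
\end{proof}

\section{The stable set of the characteristic system}\label{s:stable}

The characteristic system is
\begin{equation}\label{e:char}
\dot x=f(x)-\tfrac12Rp,\qquad \dot p=\alpha p-f'(x)^Tp-2Qx .
\end{equation}

\begin{definition}
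The \emph{stable set} $\mathcal M_\gamma$ consists of the points $(x(0),p(0),\mathcal A)$, where $(x,p)\in\La$ solves \eqref{e:char} and
$$\mathcal A=\int_0^\infty e^{-\alpha t}\big(q(x)+\tfrac14p^TRp\big)\,dt .$$
A function $V$ \emph{lies on $\mathcal M_\gamma$ over $\xi$} if $(\xi,p,V(\xi))\in\mathcal M_\gamma$ for some $p$.
\end{definition}

\begin{remark}\label{r:contact}
Along \eqref{e:char} we have $\frac d{dt}(e^{-\alpha t}H)=-\alpha e^{-\alpha t}(q+\frac14p^TRp)$. If $f(x(\cdot))\in\La$, for instance if $f$ has linear growth, then $e^{-\alpha t}H$ is integrable, and so $H(x(0),p(0))=\alpha\mathcal A$. The action then solves the third equation $\dot V=p\cdot\dot x$ of the contact system in \cite{CWZ}, on the zero level of the contact Hamiltonian $H-\alpha V$. Thus $\mathcal M_\gamma$ contains the stable manifold used there. For $\alpha>0$ it may also contain trajectories that do not tend to the origin.
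\end{remark}

Fix $\xi$ and $\gamma$. Let $\mathcal H$ be the Hilbert space of all $w=(v,d)\in\La$, and put $I(w)=J_\gamma(\xi;Lx+v,d)$.

\begin{lemma}\label{l:crit}
The functional $I$ is Lipschitz on bounded sets and G\^ateaux differentiable. For each $e\in\mathcal H$, the function $w\mapsto I'(w)e$ is weakly continuous on bounded sets. If $I'(w)=0$, then $(\xi,\partial_\xi I,I(w))\in\mathcal M_\gamma$.
\end{lemma}
\begin{proof}
The Lipschitz bound follows from \eqref{e:contr}. For $e=(e_v,e_d)$, let
$$\dot y=F'(x)y+Be_v+De_d,\qquad y(0)=0.$$
The difference quotients of $x$ in the direction $e$ converge pointwise to $y$. By \eqref{e:contr} they are dominated by $C\int_0^te^{-\kappa(t-s)}|e(s)|ds$, which lies in $\La$ and does not depend on $w$. Hence
\begin{equation}\label{e:der}
I'(w)e=2\langle Qx+L^Tu,y\rangle+2\langle u,e_v\rangle-2\gamma^2\langle d,e_d\rangle .
\end{equation}
If $w_k\rightharpoonup w$, then $(x_k,u_k)\rightharpoonup(x,u)$. Also $y_k\to y$ pointwise, and hence in $\La$ by the same domination. This proves the weak continuity.

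The transition matrix $\Psi$ of $F'(x(t))$ satisfies $|\Psi(s,t)|\le Ce^{-\kappa(s-t)}$ for $s\ge t$. By Young's inequality,
$$p(t)=2\int_t^\infty e^{-\alpha(s-t)}\Psi(s,t)^T(Qx+L^Tu)(s)\,ds$$
lies in $\La$. Formula \eqref{e:der} becomes
$$I'(w)e=\langle2u+B^Tp,e_v\rangle+\langle D^Tp-2\gamma^2d,e_d\rangle,$$
and in the same way $\partial_\xi I=p(0)$. At a critical point, $u=-\frac12B^Tp$ and $d=\frac1{2\gamma^2}D^Tp$. The terms containing $L$ then cancel in the equation for $p$. So $(x,p)$ solves \eqref{e:char}, and its action is $I(w)$.
\end{proof}

\section{Global validity outside the window}\label{s:out}

Put $\gamma_*=\min(\gamma^\cau,\gamma^\con)$.

\begin{theorem}\label{t:out}
Let the plant be admissible and let $\gamma\notin[\gamma_-,\gamma_+]$. Then $V^\cau_\gamma=V^\con_\gamma$. Suppose also that $\gamma>\gamma_*$, which is automatic for $\gamma>\gamma_+$. Then the following hold.
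\begin{enumerate}
\item[(a)] The value $V^\cau_\gamma$ lies on $\mathcal M_\gamma$ over every $\xi\in\R^n$. One can take $p=\nabla V_\gamma^\cau(\xi)$ wherever this gradient exists.
\item[(b)] There are a smooth $V\ge0$ with $V(0)=0$ and an $\varepsilon>0$ such that every locally Lipschitz feedback $\tilde u$ with
$$|\tilde u(x)+\tfrac12B^T\nabla V(x)|\le\varepsilon|x|\quad\text{on }\R^n$$
has gain at most $\gamma$.
\end{enumerate}
\end{theorem}

We first show that the disturbance can react to the control, in either class.

\begin{lemma}\label{l:react}
Let $d_0\in\La$, and let $M$ be a matrix with $\gamma|M|<1$. Every causal or continuous controller satisfies
$$\sup_ZJ_\gamma(\xi;\cdot)\ge\inf_{u\in\La}J_\gamma(\xi;u,d_0+Mu).$$
\end{lemma}
\begin{proof}
Assume that the left side $c$ is finite, so that $\|u\|\le\sqrt c+\gamma\|d\|$ on $Z$. Let $\mathcal P_k$ be the orthogonal projection onto step functions of mesh $1/k$ supported in $[0,k]$, followed by a delay of $1/k$. It has finite rank and norm at most $1$, and it is continuous on $\Ll$. Its adjoint tends strongly to the identity.

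There are $(u_k,d_k)\in Z$ with $d_k=d_0+M\mathcal P_ku_k$. For a causal controller, solve this equation one mesh interval at a time. For a continuous one, apply Lemma \ref{l:fix} on the range of $\mathcal P_k$, with $d_\theta=d_0+M\theta$, $g=\mathcal P_ku$ and $\rho$ large.

Since $\gamma|M|<1$, the $u_k$ are bounded. Along a subsequence, $u_k\rightharpoonup u$ and $\mathcal P_ku_k\rightharpoonup u$, and the states converge locally uniformly. Now
$$c\ge\|Q^{1/2}x_k\|^2+\|\mathcal P_ku_k\|^2-\gamma^2\|d_0+M\mathcal P_ku_k\|^2 .$$
The last two terms together are a convex continuous function of $\mathcal P_ku_k$. Fatou's lemma and weak lower semicontinuity give $c\ge J_\gamma(\xi;u,d_0+Mu)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:out}]
\emph{Step 1. Reduction to one player.} Below, $^+$ denotes the pseudoinverse. There are two cases.
\begin{itemize}
\item[$(+)$] If $\gamma>\gamma_+$, then $D=BE$ with $E=B^+D$ and $|E|=\gamma_+$. Moreover $R\ge cBB^T$ for some $c>0$.
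\item[$(-)$] If $\gamma<\gamma_-$, then $B=DE$ with $E=D^+B$ and $|E|=1/\gamma_-$. Moreover $-R\ge cDD^T$ for some $c>0$.
\end{itemize}
In both cases $Y=\operatorname{Im}R$ contains the ranges of $B$ and $D$, and $R$ is definite on $Y$. For $y\in Y$, put $u_y=B^Ty$ and $d_y=-\gamma^{-2}D^Ty$. Every input splits uniquely as $(u,d)=(u_y+a,d_y+b)$ with $y\in Y$ and $Ba+Db=0$. Then $Bu+Dd=Ry$, and for inputs in $\La$,
\begin{equation}\label{e:split}
J_\gamma=j(y)+\|a\|^2-\gamma^2\|b\|^2,\qquad j(y):=\|Q^{1/2}x\|^2+\langle y,Ry\rangle .
\end{equation}
Let $U_\gamma(\xi)$ be $\inf j$ in case $(+)$ and $\sup j$ in case $(-)$.

In case $(+)$, the controller $u=u_y-E(d-d_y)$ guarantees $J\le j(y)$. The rule $d=-\gamma^{-2}E^Tu$ gives $b=0$, hence $J\ge U_\gamma$. In case $(-)$, the controller $u=-\gamma^2E^Td$ gives $a=0$, hence $J\le U_\gamma$. The rule $d=d_y-E(u-u_y)$ gives $J\ge j(y)$. Both controllers are causal and continuous, and Lemma \ref{l:react} applies to both rules. Therefore $V^\cau_\gamma=V^\con_\gamma=U_\gamma$. In case $(+)$, the controller $u=-Ed$ has gain at most $\gamma_+$, so $\gamma>\gamma_*$.

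\emph{Step 2. The extremum is attained.} In case $(+)$, $U_\gamma$ is finite by Lemma \ref{l:bound}, and the direct method gives a minimizer.

In case $(-)$, put $S_\gamma=-R_\gamma$ and $g=Ry$. Then $\dot x=f(x)+g$ and
$$j=\|Q^{1/2}x\|^2-\langle g,S_\gamma^+g\rangle .$$
Take $\gamma_0\in(\gamma_*,\gamma)$. We have $S_{\gamma_0}\ge(\gamma/\gamma_0)^2S_\gamma$, and $U_{\gamma_0}\le C|\xi|^2$ by Lemma \ref{l:bound}. Thus
\begin{equation}\label{e:margin}
\|Q^{1/2}x\|^2\le C|\xi|^2+(\gamma_0/\gamma)^2\langle g,S_\gamma^+g\rangle\qquad\text{for all }g\in\La(Y).
\end{equation}
The choice $g=0$ gives $j\ge0$, and by \eqref{e:margin} every $g$ with $j\ge0$ satisfies $\|g\|+\|x\|\le C|\xi|$. From another initial state $\hat\xi$, use $\hat g=g+BL(\hat x-x)$. By \eqref{e:contr}, $|\hat x-x|\le Ce^{-\kappa t}|\hat\xi-\xi|$. Hence
\begin{equation}\label{e:lip}
|U_\gamma(\xi)-U_\gamma(\hat\xi)|\le C(|\xi|+|\hat\xi|)\,|\xi-\hat\xi| .
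\end{equation}
Let $g$ be a weak limit of a maximizing sequence. Dynamic programming and \eqref{e:lip} give, for every $T$,
$$U_\gamma(\xi)\le\int_0^Te^{-\alpha t}\big(q(x)-g^TS_\gamma^+g\big)dt+e^{-\alpha T}U_\gamma(x(T)).$$
Since $x\in\La$, the last term tends to zero along a sequence $T\to\infty$. So $g$ is a maximizer.

\emph{Step 3. Proof of (a).} Let $y$ be extremal and $w=(u_y-Lx,d_y)$. For $e\in\mathcal H$, split the inputs belonging to $w+se$ as in Step 1. By \eqref{e:contr}, the components $a,b$ are $O(s)$ in $\La$. Thus \eqref{e:split} gives $I(w+se)=j(y_s)+O(s^2)$, and extremality forces $I'(w)e=0$. Lemma \ref{l:crit} now puts $U_\gamma(\xi)$ on $\mathcal M_\gamma$. Varying $\xi$ instead of $w$ shows in the same way that $\partial_\xi I=\nabla U_\gamma(\xi)$ whenever this gradient exists.

\emph{Step 4. Proof of (b).} It suffices to find a smooth $V\ge0$ with $V(0)=0$ and an $\varepsilon>0$ such that
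\begin{equation}\label{e:super}
H_\gamma(x,\nabla V)-\alpha V\le-\varepsilon^2|x|^2 .
\end{equation}
Indeed, completing squares then gives $\dot V-\alpha V+q+|\tilde u|^2\le\gamma^2|d|^2$ along the closed loop. Integration gives the gain bound. It also bounds $u$ in $\Ll$, which excludes blow-up.

In case $(+)$, take $V=\mu x^T\Pi x$. Then
$$
H_\gamma\le-2\kappa V+2\mu|B^T\Pi x||Lx|-c\mu^2|B^T\Pi x|^2+q\le-2\kappa V+|Lx|^2/c+q ,
$$
and \eqref{e:super} holds for large $\mu$.

In case $(-)$, $H_\gamma$ is convex in $p$. Take $\gamma_1\in(\gamma_*,\gamma)$ and put $k=(\gamma/\gamma_1)^2>1$. Step 2 applies at level $\gamma_1$, and dynamic programming gives $H_{\gamma_1}(x,\nabla U_{\gamma_1})\le\alpha U_{\gamma_1}$ almost everywhere. Since $S_{\gamma_1}\ge kS_\gamma$, the function $V_1=kU_{\gamma_1}$ satisfies
$$H_\gamma(x,\nabla V_1)-\alpha V_1\le-(k-1)q\qquad\text{almost everywhere.}$$

Next apply \eqref{e:margin}, at level $\gamma_1$, to $(s\xi,sg)$. Divide by $s^2$ and let $s\to0$, using Fatou's lemma. This proves the same inequality for the linearized plant. For that plant, $j$ is therefore a bounded quadratic form in $(\xi,g)$, uniformly concave in $g$, so its maximum is a nonnegative quadratic form in $\xi$. Multiplying it by $k$ gives a quadratic form $V_2$ that satisfies \eqref{e:super} for the nonlinear plant on some ball $|x|\le r$.

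Let $\chi$ be a smooth function with values in $[0,1]$, equal to $0$ near the origin and to $1$ for $|x|\ge r$. Using a logarithmic cutoff, we can arrange $|\nabla\chi|\le\delta/|x|$ with $\delta$ as small as we like. Put $V_3=\chi V_1+(1-\chi)V_2$. On $|x|\le r$ we have $|(V_1-V_2)\nabla\chi|\le C\delta|x|$, and $\partial_pH=O(|x|)$ at the relevant gradients by \eqref{e:lip}. By convexity, $V_3$ satisfies \eqref{e:super} almost everywhere, with a smaller $\varepsilon$.

Finally, $V_3$ is locally Lipschitz, and it is quadratic near the origin. By Jensen's inequality, its mollifications satisfy \eqref{e:super} up to an error that tends to zero locally uniformly. Patch them with a locally finite partition of unity, leaving $V_3$ unchanged near the origin. If the mollification radii are small enough, all errors are at most $\frac12\varepsilon^2|x|^2$. This gives $V$.
\end{proof}

\begin{corollary}\label{c:window}
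For every admissible plant, the open interval $(\gamma_*,\gamma^\sm)$ is contained in $\Gamma$.
\end{corollary}
\begin{proof}
By Theorem \ref{t:out}(b), it is contained in $[\gamma_-,\gamma_+]$.
\end{proof}

\section{The game solved by the stable set}\label{s:sel}

The next result needs no sign condition on $R_\gamma$.

\begin{theorem}\label{t:sel}
Assume $\alpha>0$ and $(\mathbf C_1)$--$(\mathbf C_2)$, and fix $\xi\in\R^n$. For almost every $\gamma$ such that $V^\con_\gamma(\xi)<\infty$, the function $V^\con_\gamma$ lies on $\mathcal M_\gamma$ over $\xi$. In particular this holds for almost every $\gamma>\gamma^\con$.
\end{theorem}

The proof is a deformation argument. The monotonicity method of Struwe and Jeanjean \cite{St,Je} bounds the relevant disturbances. A dilation handles the energy that escapes to $t=\infty$. The algebraic loop makes the class of controllers stable under the deformation.

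\begin{proof}
As a function of $\beta=\gamma^2$, the quantity $V^\con_\gamma(\xi)$ is nonnegative and nonincreasing. So it is differentiable almost everywhere in the interval where it is finite. Fix an interior point $\beta$ of differentiability, and let $c$ be the value there. By Lemma \ref{l:crit}, it suffices to find a critical point of $I$ at level $c$. Suppose there is none. We describe behaviors in the variables $w=(v,d)$.

\emph{Step 1. Nearly optimal controllers.} There is $C_0\ge0$ such that the value at $\beta-h$ is at most $c+C_0h$ for small $h>0$. For each such $h$, some continuous controller therefore has a behavior $Z_h$ on which
\begin{equation}\label{e:near}
I(w)\le c+(C_0+1-\|d\|^2)h .
\end{equation}
Put $M=\sqrt{C_0+2}$. Let $\mathcal B\subset\mathcal H$ be a closed ball containing every $w$ with $\|d\|\le M+1$ and $I(w)\le c+1$. With the weak topology, $\mathcal B$ is compact and metrizable. It does not depend on $h$.

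\emph{Step 2. The dilation defect is weakly continuous.} Let $\Theta(w)=I'(w)w-2I(w)$. Taking $e=w$ and $r=y-x$ in \eqref{e:der}, we find
$$\Theta(w)=2\langle Qx+L^Tu,r\rangle,\qquad \dot r=F'(x)r+f'(x)x-f(x),\quad r(0)=-\xi .$$
By $(\mathbf C_1)$--$(\mathbf C_2)$, $r$ is bounded uniformly in $t$ and $w$. If $w_k\rightharpoonup w$, then $r_k\to r$ pointwise. Since $\alpha>0$, the convergence holds in $\La$. Hence $\Theta$ is weakly continuous on bounded sets.

\emph{Step 3. A deformation.} At each $w\in\mathcal B$, either $I'(w)\ne0$, or else $2c+\Theta(w)=2(c-I(w))\ne0$. So there is $(e,\sigma)\in\mathcal H\times\R$ with
\begin{equation}\label{e:desc}
I'(w)e+\sigma\,(2c+\Theta(w))<-3 .
\end{equation}
This condition is weakly open in $w$ and convex in $(e,\sigma)$. A finite partition of unity gives weakly continuous maps $e:\mathcal B\to\mathcal F$ and $\sigma:\mathcal B\to\R$ satisfying \eqref{e:desc}, where $\mathcal F\subset\mathcal H$ has finite dimension. Put $w_t=(1+t\sigma(w))w+te(w)$. Then
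$$(1+t\sigma)\frac d{dt}I(w_t)=I'(w_t)e+\sigma\,(2c+\Theta(w_t))+2\sigma\,(I(w_t)-c).$$
Choose $\varepsilon_0\in(0,1)$ with $3\varepsilon_0\max|\sigma|\le1$. By compactness and Lemma \ref{l:crit}, there is $t_0>0$ such that the following hold for $w\in\mathcal B$ and $0\le t\le t_0$:
$$|t\sigma|\le\tfrac12,\qquad |I(w_t)-I(w)|\le\tfrac12\varepsilon_0,\qquad I'(w_t)e+\sigma(2c+\Theta(w_t))\le-2 .$$
Consequently
\begin{equation}\label{e:drop}
\begin{aligned}
I(w_t)&\le I(w)-t/2&&\text{if }|I(w)-c|\le\varepsilon_0,\\
I(w_t)&\le c-\varepsilon_0/2&&\text{if }I(w)<c-\varepsilon_0 .
\end{aligned}
\end{equation}

Now fix $h$ with $(C_0+1)h<\min(\varepsilon_0,t_0/4)$. Let $\tau:[0,\infty)\to[0,t_0]$ be continuous, equal to $t_0$ on $[0,M]$ and to $0$ on $[M+1,\infty)$. Move each $w\in Z_h$ to $w_{\tau(\|d\|)}$, leaving it fixed if $\|d\|\ge M+1$. By \eqref{e:near}, $I(w)\le c-h$ whenever $\|d\|\ge M$. With \eqref{e:drop}, this shows that on the deformed set
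\begin{equation}\label{e:better}
I\le c-\min(h,\ t_0/4,\ \varepsilon_0/2).
\end{equation}

\emph{Step 4. The deformed set contains a behavior.} Let $(\mathcal C,K,\Phi)$ be the controller, and let $v(\eta,d)$ be its output in the variable $v$. On the closed set $\{\eta=\Phi(\eta,d)\}$, define
$$\Xi(\eta,d)=\tau(\|d\|)\,(e(w),\sigma(w)),\qquad w=(v(\eta,d),d),$$
with $\Xi=0$ for $\|d\|\ge M+1$. This map is continuous, because convergence in $\Ll$ implies weak convergence in $\mathcal B$. Its values lie in a compact box $\mathcal C'\subset\mathcal F\times[-\frac12,\frac12]$. By Tietze's theorem it extends to a continuous map $\mathcal C\times\La\to\mathcal C'$.

Define a new continuous controller with loop variable $(\eta,\hat e,\hat\sigma)\in\mathcal C\times\mathcal C'$. Given a disturbance $\hat d$, it computes $d=(\hat d-\hat e_d)/(1+\hat\sigma)$. Its loop map is $(\Phi(\eta,d),\Xi(\eta,d))$, and its output is
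$$\hat v=(1+\hat\sigma)v(\eta,d)+\hat e_v .$$
At every equilibrium, $(\hat v,\hat d)=w_{\tau(\|d\|)}$ for some $w\in Z_h$. By \eqref{e:better}, this controller guarantees a cost below $c$. This contradicts the definition of $c$.
\end{proof}

\begin{remark}
Under these hypotheses, a continuous controller with gain below $\gamma$ forces $\mathcal M_\gamma$ to have a point over any given state, for almost every such $\gamma$. The height of one such point bounds from below the guaranteed cost of every continuous controller. We do not claim that causal continuous controllers approach this bound when $\gamma\in\Gamma$.
\end{remark}

\section{Failure inside the window}\label{s:in}

Both constructions start from a lightly damped rotation,
$$
\Omega=\begin{pmatrix}-\nu&-1\\1&-\nu\end{pmatrix},\qquad A_0=\operatorname{diag}(\Omega,-I_{n-2}),\qquad 0<\nu<1 .
$$
As in stabilization by rotation \cite{CDI}, it averages a symmetric $2\times2$ matrix $S$ to its trace:
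\begin{equation}\label{e:avg}
\int_0^{2\pi}e^{\Omega s}Se^{\Omega^Ts}ds\longrightarrow\pi(\operatorname{tr}S)I_2\qquad(\nu\to0).
\end{equation}
Our hypotheses and conclusions are invariant under linear changes of the state. If $a^TRa<0<b^TRb$, we may take $x_1=a\cdot x$ and $x_2=b\cdot x$ as coordinates. Then $R_{11}<0<R_{22}$, and rescaling $a$ gives $R_{11}+R_{22}$ either sign.

\subsection{The value leaves the stable manifold}

\begin{theorem}\label{t:off}
Let $n\ge2$, $\alpha\ge0$ and $\gamma\in\Gamma$. There are a Hurwitz matrix $A$, a matrix $P>0$, and maps $\varphi\in C_c^\infty(\R^n\setminus\{0\};\R^n)$ of arbitrarily small $C^1$ norm, such that $f(x)=Ax+\varphi(x)$ has the following properties.
\begin{enumerate}
\item[(a)] The plant is admissible and $\gamma^\sm<\gamma$. The origin is hyperbolic for \eqref{e:char}, and $\mathcal M_\gamma$ is exactly its stable manifold, lifted by the action.
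\item[(b)] For all $\xi$ in a nonempty open set, the only point of $\mathcal M_\gamma$ over $\xi$ is $(\xi,2P\xi,\xi^TP\xi)$, and yet $V^\cau_\gamma(\xi)>\xi^TP\xi$.
\end{enumerate}
\end{theorem}

The idea is to place a small penalty beside a nominal trajectory. Along the trajectory, the influences of the two players cancel, so no characteristic reaches the penalty. In the game, however, the disturbance dominates at the last moment.

\begin{proof}
\emph{Step 1. The plant.} Choose coordinates with $R_{11}<0<R_{11}+R_{22}$, and let $A=\lambda A_0$. For large $\lambda$, the implicit function theorem gives a solution $P>0$, of order $1/\lambda$, of
$$A^TP+PA-\alpha P+Q-PRP=0 .$$
Then $A_c=A-RP$ is Hurwitz, and $A_c/\lambda\to A_0$ as $\lambda\to\infty$. Put
$$G(t)=\int_0^te^{-\alpha s}\,e_1^Te^{A_cs}Re^{A_c^Ts}e_1\,ds ,$$
where $e_1$ is the first basis vector. We have $G(t)<0$ for small $t>0$. By \eqref{e:avg}, $G(2\pi/\lambda)>0$ if $\nu$ is small and $\lambda$ is large. Fix such $\nu$ and $\lambda$, with $\lambda$ also so large that $u=0$ has gain below $\gamma$ for the linear plant. Fix $T>0$ with $G(T)=0$.

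Choose $\bar x\ne0$ with $e_1\cdot A_c\bar x=0$, and set $\xi_0=e^{-A_cT}\bar x$ and $\bar p=2P\bar x$. Let $\psi$ and $\chi$ be smooth with values in $[0,1]$, as follows. The function $\psi$ vanishes on $(-\infty,1]$ and equals $1$ on $[2,\infty)$. The function $\chi$ is supported in the unit ball and equals $1$ on the ball of radius $1/2$. With $\ell=\delta^{3/4}$, define
$$
\varphi(x)=\Lambda\frac{\delta^2}{\ell}\,\psi\Big(\frac{x_1-\bar x_1}{\delta}\Big)\chi\Big(\frac{x-\bar x}{\ell}\Big)\bar p .
$$
The constant $\Lambda$ is fixed in Step 4, independently of $\delta$. All asymptotic notation refers to $\delta\to0$. We have $\varphi=O(\delta^{5/4})$ and $\varepsilon:=\sup|\varphi'|=O(\delta^{1/4})$. For small $\delta$, the plant satisfies $(\mathbf C_1)$ with $L=0$, and $u=0$ still has gain below $\gamma$.

\emph{Step 2. The stable set.} With $r=p-2Px$, system \eqref{e:char} becomes
$$\dot x=A_cx+\varphi-\tfrac12Rr,\qquad \dot r=(\alpha I-A_c^T)r-h,\qquad h=\varphi'^Tp+2P\varphi .$$
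So the origin is hyperbolic. For a solution in $\La$,
\begin{equation}\label{e:r}
r(t)=\int_t^\infty e^{(A_c^T-\alpha I)(s-t)}h(s)\,ds,\qquad |h|\le C\varepsilon(|x|+|r|).
\end{equation}
Young's inequality gives $\|r\|\le C\varepsilon(\|x\|+\|r\|)$ and $\|x\|\le C|\xi|+C\varepsilon\|x\|+C\|r\|$. Hence $\|x\|+\|r\|\le C|\xi|$, and \eqref{e:r} gives $|r(0)|\le C\varepsilon|\xi|$. By time invariance, $|r(t)|\le C\varepsilon|x(t)|$ for all $t$. Thus $\dot x=A_cx+O(\varepsilon|x|)$, and the solution decays exponentially. This proves (a).

\emph{Step 3. No characteristic meets the perturbation.} Let $|\xi-\xi_0|<\delta^2$ and $x^*(t)=e^{A_ct}\xi$. Since $e_1\cdot A_c\bar x=0$,
\begin{equation}\label{e:tan}
|x^*(t)-\bar x|=O(\ell)\quad\Longrightarrow\quad |t-T|=O(\ell)\ \text{ and }\ x_1^*(t)-\bar x_1=O(\ell^2)=o(\delta).
\end{equation}
So $x^*$ avoids $\operatorname{supp}\varphi$. Therefore $(x^*,2Px^*)$ solves \eqref{e:char}, and by the Riccati equation its action is $\xi^TP\xi$.

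Let $(x,p)\in\La$ be any solution with $x(0)=\xi$, and suppose that it first meets $\operatorname{supp}\varphi$ at time $t_1$. By Step 2, $p$ is bounded, and $x$ and $\dot x$ are uniformly within $o(1)$ of $x^*$ and $\dot x^*$. All visits to $\operatorname{supp}\varphi$ thus occur at times $T+o(1)$, where the velocity is $A_c\bar x+o(1)$ and $A_c\bar x\neq0$. So they lie in an interval of length $O(\ell)$. On that interval,
$$h=m(t)e_1+O(\delta^2/\ell^2),\qquad m=O(\delta/\ell).$$
By \eqref{e:r}, $r(t_1)=\mu e_1+o(\delta)$ with $\mu=O(\delta)$, and $r(t)=e^{(A_c^T-\alpha I)(t_1-t)}r(t_1)$ for $t\le t_1$. Integrating the equation for $x$, we obtain
$$x(t_1)-x^*(t_1)=O(\delta),\qquad x_1(t_1)-x_1^*(t_1)=-\tfrac12\mu G(t_1)+o(\delta)=o(\delta),$$
because $G(t_1)\to G(T)=0$. Now \eqref{e:tan} gives $x_1(t_1)-\bar x_1=o(\delta)$. But $x_1-\bar x_1\ge\delta$ on $\operatorname{supp}\varphi$, a contradiction. Hence $h=0$ and $r=0$, which proves uniqueness.

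\emph{Step 4. The disturbance earns more.} Let $p^*=2Px^*$, $u^*=-\frac12B^Tp^*$ and $d^*=\frac1{2\gamma^2}D^Tp^*$. Denote deviations from $(x^*,u^*,d^*)$ by tildes, so that
$$\dot{\tilde x}=A\tilde x+\varphi(x)+B\tilde u+D\tilde d,\qquad \tilde x(0)=0.$$
Expand $J$, and integrate by parts using $2Qx^*=\alpha p^*-A^Tp^*-\dot p^*$. When $J$ is finite, this gives
\begin{equation}\label{e:exp}
J-\xi^TP\xi=\|\tilde u\|^2-\gamma^2\|\tilde d\|^2+\int_0^\infty e^{-\alpha t}\big(q(\tilde x)+p^*\cdot\varphi(x)\big)dt .
\end{equation}
The integrand is nonnegative. Indeed, $p^*(t)\cdot\bar p>0$ on a fixed neighborhood of $T$. At other times, $x(t)\in\operatorname{supp}\varphi$ forces $|\tilde x(t)|$ to exceed a fixed positive constant, while $\varphi=o(1)$.

Put $\omega(t)=e^{A^T(T-t)}e_1$. Since $R_{11}<0$, for some small $\tau\in(0,T)$ the numbers
$$g_D=\Big(\int_{T-\tau}^Te^{\alpha t}|D^T\omega|^2dt\Big)^{1/2},\qquad g_B=\Big(\int_{T-\tau}^Te^{\alpha t}|B^T\omega|^2dt\Big)^{1/2}$$
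satisfy $g_D>\gamma g_B$. Suppose that a causal controller guarantees $J\le\xi^TP\xi+\delta^2$. Against $\tilde d=0$, \eqref{e:exp} gives $\|\tilde u\|\le\delta$. Now take
$$\tilde d=k\delta\,g_D^{-1}e^{\alpha t}D^T\omega(t)\ \text{ on }[T-\tau,T],\qquad \tilde d=0\ \text{ elsewhere},$$
so that $\|\tilde d\|=k\delta$. By causality, the part of $\tilde u$ before time $T-\tau$ still has norm at most $\delta$. By \eqref{e:exp}, $\|\tilde u\|\le(\gamma k+1)\delta$. Variation of constants gives
$$\tilde x_1(T)\ge\big(kg_D-(\gamma k+1)g_B-C\big)\delta-o(\delta),$$
where $C$ does not depend on $k$ or $\Lambda$. Fix $k$ so that the bracket is at least $3$.

For $|t-T|\le\ell/(4|A_c\bar x|)$, we have $\tilde x(t)=O(\delta)$ and $\tilde x(t)-\tilde x(T)=o(\delta)$. With \eqref{e:tan}, this gives $|x(t)-\bar x|\le\ell/2$ and $x_1(t)-\bar x_1\ge2\delta$. The integral in \eqref{e:exp} is therefore at least $c\Lambda\delta^2$, with $c>0$ independent of $\Lambda$. Fixing $\Lambda>(\gamma^2k^2+1)/c$ yields a contradiction for small $\delta$. Thus $V^\cau_\gamma(\xi)\ge\xi^TP\xi+\delta^2$.
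\end{proof}

\subsection{Continuous controllers miss the optimal gain}

\begin{theorem}\label{t:gap}
Let $n\ge3$, $\alpha\ge0$, and let $\gamma_1<\gamma_2$ belong to $\Gamma$. There are a drift $f$ satisfying $(\mathbf C_1)$ with $L=0$ and $(\mathbf C_2)$, and an $\varepsilon>0$, with the following property. Every smooth $\tilde f$ with $\tilde f(0)=0$ and $\sup|\tilde f'-f'|\le\varepsilon$ is admissible, and for this drift:
\begin{enumerate}
\item[(a)] a state feedback that switches with hysteresis among four smooth laws has gain at most $\gamma_1$;
\item[(b)] $V^\con_{\gamma_2}(0)\ge1$.
\end{enumerate}
In particular, $\gamma^\cau\le\gamma_1<\gamma_2\le\gamma^\con$.
\end{theorem}

The plant is an oscillator that excites a third mode when it enters a tiny region. A switching controller can pass on either side of that region. A continuous controller cannot always miss it. Hysteresis is a familiar device for obstacle avoidance \cite{SMTT}; here we must also control its cost in gain.

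\begin{proof}
\emph{Step 1. The plant.} Take $\gamma_0\in\Gamma$ with $\gamma_0<\gamma_1$. Choose $a,b$ with $a^TR_{\gamma_2}a<0<b^TR_{\gamma_0}b$. They are independent, since $R_{\gamma_0}\le R_{\gamma_2}$. Use them as the first two coordinates, scaled so that $(R_{\gamma_2})_{11}+(R_{\gamma_2})_{22}<0$. Write $y=(x_1,x_2)$, and let $B_y,D_y$ be the first two rows of $B,D$. Put $T=2\pi/\lambda$ and
$$\mathcal G_B=\int_0^Te^{\alpha t}e^{\lambda\Omega(T-t)}B_yB_y^Te^{\lambda\Omega^T(T-t)}dt,$$
and define $\mathcal G_D$ in the same way. By \eqref{e:avg}, we can fix $\nu$ so that $\gamma_2^2\mathcal G_B<\mathcal G_D$ for all large $\lambda$.

Let $\bar y=(\nu,1)$, so that $\Omega\bar y=(-1-\nu^2,0)$. For small $s>0$, put $h=s^2$, let $n_1,\dots,n_4$ be the vectors $(\pm s,\pm1)$, and define
$$l_j(y)=n_j\cdot(y-\bar y)-h,\qquad l(y)=\max_jl_j(y)=s|x_1-\nu|+|x_2-1|-h .$$
We also regard $n_j$ as a vector of $\R^n$, by appending zeros. Let $\chi\ge0$ be smooth, supported in $\{l<0\}$ and equal to $1$ near $\bar y$. Set
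$$f(x)=\lambda A_0x+\Lambda\chi(y)e_3 .$$
Condition $(\mathbf C_2)$ holds because $\chi$ has compact support. The Jacobian is block triangular, so $(\mathbf C_1)$ holds with $L=0$ and $\Pi=\operatorname{diag}(I_2,\epsilon I_{n-2})$ for small $\epsilon$. It persists for $\tilde f$ if $\varepsilon$ is small. Note that $|\tilde f(x)-f(x)|\le\varepsilon|x|$. The constants are chosen in the order $\lambda,s,\Lambda,\varepsilon$.

\emph{Step 2. The switching feedback.} Let $\beta:(0,\infty)\to[0,\infty)$ be smooth and nonincreasing, with $\beta=0$ on $[h,\infty)$ and $\beta(0+)=\infty$. In mode $j$, apply
$$u=-\tfrac12\beta'(l_j(y))B^Tn_j .$$
Start with an index that maximizes $l_j$. Whenever $l=l_j+h$, switch to such an index again, breaking ties by a fixed rule. This defines a causal controller. The quantity $\beta(l_j)$ is zero at $x=0$ and does not increase at a switch.

For small $s$ we have $n_j^TR_{\gamma_0}n_j\ge c_0>0$, with $c_0$ independent of $s$. If $\beta'(l_j)\ne0$, then $l\le2h$, and so $|y-\bar y|=O(s)$. In that case $|n_j\cdot\tilde f(x)|\le C(\lambda s+\varepsilon)|x|$. Completing squares, for $s$ and $\varepsilon$ small we obtain
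$$
\frac d{dt}\beta(l_j)+|u|^2-\gamma_0^2|d|^2\le\beta'\,n_j\cdot\tilde f-\tfrac14c_0\beta'^2\le|x|^2 .
$$
Writing $\|\cdot\|_t$ for the norm restricted to $[0,t]$, we get
\begin{equation}\label{e:bar}
e^{-\alpha t}\beta(l_j(y(t)))+\|u\|_t^2\le\gamma_0^2\|d\|_t^2+\|x\|_t^2 .
\end{equation}
While $l_j>0$, we have $\chi(y)=0$. Hence $\|x\|_t\le C\lambda^{-1}(\|u\|_t+\|d\|_t)$, with $C$ independent of $\lambda,s,\Lambda$. Together with \eqref{e:bar}, this gives
$$\|z\|_t^2\le(\gamma_0^2+O(\lambda^{-2}))\|d\|_t^2\le\gamma_1^2\|d\|_t^2$$
for large $\lambda$.

These estimates bound $\beta(l_j)$, and the $H^1$ norm of $x$, on bounded time intervals. So $l_j$ never reaches zero. Between two switches $l-l_j$ rises from $0$ to $h$, so the switches cannot accumulate. The solution is therefore global, and (a) follows.

\emph{Step 3. A continuous controller hits $\bar y$.} Suppose that a continuous controller guarantees $J_{\gamma_2}(0;\cdot)\le1$. Then $\|z\|\le1+\gamma_2\|d\|$ on its behavior $Z$. Give $\R^2$ the norm $|\theta|_*=(\theta^T\mathcal G_D^{-1}\theta)^{1/2}$, and put
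$$d_\theta(t)=e^{\alpha t}D_y^Te^{\lambda\Omega^T(T-t)}\mathcal G_D^{-1}\theta\ \text{ on }[0,T],\qquad d_\theta=0\ \text{ afterwards}.$$
Then $\|d_\theta\|=|\theta|_*$, and $d_\theta$ contributes exactly $\theta$ to $y(T)$. Since $\gamma_2^2\mathcal G_B<\mathcal G_D$, the contribution of $u$ has $|\cdot|_*$-norm at most $\vartheta_0\|u\|/\gamma_2$, for some $\vartheta_0<1$. The contribution of $\tilde f-f$ is at most $C\varepsilon\|z\|$. Thus, for small $\varepsilon$, there is $\vartheta<1$ independent of $\Lambda$ such that
$$|y(T)-\theta|_*\le\vartheta\,(|\theta|_*+1/\gamma_2)\qquad\text{whenever }(u,d_\theta)\in Z .$$
Apply Lemma \ref{l:fix} with $g=\theta+\bar y-y(T)$ and $\rho=(|\bar y|_*+1/\gamma_2)/(1-\vartheta)$. It gives $(u,d_\theta)\in Z$ with $y(T)=\bar y$ and $\|d_\theta\|\le\rho$.

For this trajectory, $\|z\|\le1+\gamma_2\rho$. So the $H^1(0,T)$ norm of $y$ is bounded independently of $\Lambda$ and of the controller. Hence $\chi(y(t))=1$ on an interval $[T-\tau,T]$, where $\tau>0$ is also independent of both. On this interval,
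$$\dot x_3=\Lambda-\lambda x_3+(Bu+Dd_\theta)_3+O(\varepsilon|x|).$$
Integrate against a fixed nonnegative test function supported in $(T-\tau,T)$, and move the derivative onto it. This bounds $\Lambda$ by a constant independent of $\Lambda$ and of the controller. Choosing $\Lambda$ larger proves (b).
\end{proof}

\begin{remark}
Let $\alpha>0$ and consider the unperturbed drift $f$. Its nonlinear term is bounded, so $u=0$ gives $\|z\|\le C\lambda^{-1}\|d\|+C'\Lambda$. For $\lambda$ large, $V^\con_\gamma(0)$ is therefore finite for $\gamma\ge\gamma_1$. By Theorem \ref{t:sel}, for almost every $\gamma\in(\gamma_1,\gamma_2)$ the stable set has a point over $x=0$ at height $V^\con_\gamma(0)\ge1$, although $V^\cau_\gamma(0)=0$. So the characteristics detect the obstruction to continuous control.
\end{remark}

\begin{corollary}\label{c:main}
Fix $n\ge3$, $\alpha\ge0$, $Q>0$ and nonzero $B,D$. The following are equivalent.
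\begin{enumerate}
\item[(i)] $DD^T$ is a multiple of $BB^T$.
\item[(ii)] For every admissible drift and every $\gamma>\gamma^\cau$ other than $\gamma_+$, the value $V^\cau_\gamma$ lies on $\mathcal M_\gamma$ over every state.
\item[(iii)] For every admissible drift, $\gamma^\sm=\gamma^\cau$.
\item[(iv)] For every admissible drift, $\gamma^\con=\gamma^\cau$.
\end{enumerate}
\end{corollary}
\begin{proof}
If (i) holds, then $\gamma_-=\gamma_+$. Theorem \ref{t:out} gives (ii), and Corollary \ref{c:window} gives (iii) and (iv). Otherwise $\Gamma\ne\emptyset$. Then Theorem \ref{t:off} disproves (ii), and Theorem \ref{t:gap} disproves (iii) and (iv).
\end{proof}

\section{Application to the Allen-Cahn equation}\label{s:ac}

The finite-difference model of \cite[Section 7]{CWZ} has drift
$$f(X)=(\sigma\Delta_h+I)X-X^3,$$
where $\Delta_h$ is the discrete Dirichlet Laplacian on $[-1,1]$, $\sigma>0$, and the cube is taken componentwise. The control and the disturbance act on every node with equal weights. After normalization, $B=D$ is a multiple of $I$, so $\gamma_-=\gamma_+=1$. Condition $(\mathbf C_1)$ holds with $BL=-2I$ and $\Pi=I$.

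\begin{corollary}
For every mesh, every $\alpha\ge0$ and every $\gamma>1$, the value of this game lies on $\mathcal M_\gamma$ over every state, and a smooth feedback has gain at most $\gamma$. If $\alpha\le2(1-\sigma\pi^2/4)$, then $\gamma^\cau=\gamma^\con=\gamma^\sm=1$.
\end{corollary}
\begin{proof}
The first statement is Theorem \ref{t:out}. Suppose that $\gamma_*<1$. Step 4 of its proof shows that \eqref{e:margin} holds for the linearized plant. Taking $g=0$ there, every eigenvalue of $\sigma\Delta_h+I$ is smaller than $\alpha/2$. But the largest one is
$$1-4\sigma h^{-2}\sin^2(\pi h/4)\ge1-\sigma\pi^2/4 .$$
This contradicts the bound on $\alpha$.
\end{proof}

Remark \ref{r:contact} applies here despite the cubic term. Indeed, $F=-\nabla\mathcal E$ for an energy $\mathcal E\ge0$, and differentiating $\mathcal E$ along a solution gives $\|F(X)\|^2\le2\mathcal E(\xi)+\|Bv+Dd\|^2$.

The $H_\infty$ experiment in \cite{CWZ} uses $\sigma=0.1$, $\gamma=1.2$ and $\alpha<0.3$. It therefore lies outside the window, and the optimal gain of that model is exactly $1$. If the control acts on only some of the nodes, then $\gamma_+=\infty$ and the window contains all large levels. A guarantee at those levels must then use more about the drift than $(\mathbf C_1)$.

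\section{Conclusion}
For admissible plants with constant input matrices, the signature of $BB^T-\gamma^{-2}DD^T$ decides whether the stable manifold method has a global guarantee. Outside the closed window and above the optimal gain, the stable set carries the value and smooth feedback suffices. Inside the window, the value can leave the stable manifold when $n\ge2$, and continuity of the controller can cost the whole width of the window when $n\ge3$. For a positive discount and under $(\mathbf C_2)$, the stable set carries, at almost every level where it is finite, the value of the game with continuous controllers.

Several questions remain. We have not treated the endpoints $\gamma_\pm$, the gain gap for $n=2$, or positive results for state-dependent input matrices. We do not know whether the exceptional levels in Theorem \ref{t:sel} really occur. It would also be useful to characterize the best gain of controllers that are both causal and continuous.

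\end{document}
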